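\documentclass{ifacconf}
\usepackage{amssymb,mathtools}
\usepackage[numbers]{natbib}

\newcommand{\N}{\mathbb{N}}
\newcommand{\No}{\mathbb{N}_0}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\places}{\mathcal{P}}
\newcommand{\buffers}{\mathcal{B}}
\newcommand{\static}{\mathcal{H}}
\newcommand{\region}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tot}{\mathrm{tot}}
\renewcommand{\qed}{\hfill\ensuremath{\blacksquare}}

\begin{document}

\begin{frontmatter}

\title{Storage Requirements of Weakly Consistent P-time Event Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A weakly consistent P-time event graph (P-TEG) can process a batch of any size $K$ within its time windows, provided that its places have unlimited room.
We determine how much room is needed.
We consider P-TEGs with rational time windows and at most one initial token per place, in which no stage (strongly connected part of the constraints) is forced to have cycle time zero.
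Up to an additive constant independent of $K$, the sufficient vectors of capacities form the $K$-fold dilation of a fixed region, and membership in this region is decided by a max-plus matrix with two rows per stage.
The least sufficient common capacity is $\sigma K+O(1)$, where $\sigma$ is rational and computable in polynomial time; for connected P-TEGs, $\sigma=0$ is equivalent to bounded consistency.
For stages in series, the region is an explicit convex polyhedron, and a linear program gives the growth rate of the least total capacity.
For general layouts, this rate is NP-hard to compute, and deciding sufficiency exactly is coNP-hard.
\end{abstract}

\end{frontmatter}

\section{Introduction}

P-time event graphs (P-TEGs) describe repetitive processes whose tasks have both a minimum and a maximum duration.
Each place carries a time window, and a token that overstays its window represents a spoiled product.
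Electroplating lines and bakeries are typical examples.

Three properties express the ability of a P-TEG to avoid such violations.
\textit{Consistency} asks for an infinite trajectory that respects all windows.
It can be decided in polynomial time~\cite{lee,munier}, and even in strongly polynomial time~\cite{infinite}.
\textit{Bounded consistency} (BC) asks in addition that the delay between the $k$th firings of any two transitions stay bounded~\cite{bounded}.
\textit{Weak consistency} (WC) only asks for a valid trajectory of each finite length $K$.
It was introduced by Zorzenon, Balun and Raisch~\cite{weak}, after the fixed-horizon analysis of~\cite{declerck}, as the requirement for a plant that must be able to serve an order of any size.

The case study of~\cite{weak} suggests that this ability has a cost.
An electroplating line with an unlimited input depot is weakly consistent, whereas with a depot of capacity one it is reported to handle only 118 parts.
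Every real depot is finite, so we ask: \textit{how much storage does a weakly consistent P-TEG need for a batch of size $K$, and where should it be placed?}
To our knowledge, this question has not been studied.
In the literature on sizing timed event graphs (e.g., \cite{laftit,marchetti}), sojourn times have no upper bounds, capacities independent of $K$ suffice, and storage is traded against throughput.
For P-TEGs, given capacities can be tested as in~\cite{declerck,weak} on a graph with $n(K+1)$ nodes, where $n$ is the number of transitions.
That test does not tell how the answer depends on $K$ or on the capacities.

We answer the question for all weakly consistent P-TEGs in which no stage is forced to have cycle time zero; stages are defined in Section~\ref{se:2}.
Up to an additive constant in the capacities, the graph above can be replaced by one with two nodes per stage, whose weights depend only on the ratios between the capacities and $K$ (Theorem~\ref{th:main}).
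Hence the least common capacity and the least total capacity are linear functions of $K$ with rational slopes, up to bounded errors.
The first slope is computable in polynomial time, and for connected P-TEGs both vanish exactly under BC (Theorem~\ref{th:law}).
For stages in series, we describe the admissible ratios by at most one linear inequality per pair of stages (Theorem~\ref{th:serial}).
Unless $\mathrm{P}=\mathrm{NP}$, neither the second slope for general layouts nor the exact answer for given capacities can be computed in polynomial time (Theorem~\ref{th:hard}).

Three ingredients are borrowed.
The decomposition into strongly connected parts with intervals of cycle times follows~\cite{lee,munier}.
Comparing a schedule with a coarser model up to an additive error is familiar from fluid relaxations of job shops~\cite{fluid}.
The exchange step in Lemma~\ref{le:tours} adapts the rule ``fill the tank, or buy just enough'' for the gas station problem~\cite{gas}.

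\subsection*{Notation}

We write $\N=\{1,2,\ldots\}$ and $\No=\N\cup\{0\}$.
The vector of ones is $\one$.
Paths and circuits may repeat nodes unless they are called elementary.
The constant in $O(1)$ may depend on the P-TEG, but not on $K$.

\section{P-time event graphs}\label{se:2}

This section fixes the model and splits it into stages.

\subsection{Dynamics}

\begin{defn}[P-TEG]
A P-TEG consists of transitions $t_1,\ldots,t_n$ and a finite set $\places$ of places.
Each place $p$ leads from one transition to one transition, holds $m(p)$ initial tokens, and has a window $[\tau_p^-,\tau_p^+]$ with $0\le\tau_p^-\le\tau_p^+\le\infty$ and $\tau_p^-<\infty$.
\end{defn}

As in~\cite{weak}, we assume $m(p)\in\{0,1\}$.
All finite bounds are rational, and $W$ denotes the largest of them.
Let $x_i(k)$ be the time of the $(k+1)$st firing of $t_i$.
A trajectory $x(0),\ldots,x(K)\in\R^n$ of length $K$ is \textit{consistent} if each $x_i$ is non-decreasing and, for every place $p$ from $t_j$ to $t_i$,
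\begin{equation}\label{eq:dyn}
\tau_p^-\le x_i(k+m(p))-x_j(k)\le\tau_p^+
\end{equation}
for $0\le k\le K-m(p)$.
A P-TEG is weakly consistent if such a trajectory exists for every $K$.
It is boundedly consistent if it has an infinite consistent trajectory on which all differences $x_i(k)-x_j(k)$ are bounded.

We collect the constraints in a directed multigraph $\static$ on $\{1,\ldots,n\}$.
An arc from $j$ to $i$ with \textit{shift} $\delta$ and \textit{weight} $w$ stands for the inequalities $x_i(k+\delta)\ge x_j(k)+w$.
A place $p$ from $t_j$ to $t_i$ gives an arc from $j$ to $i$ with $(\delta,w)=(m(p),\tau_p^-)$.
If $\tau_p^+<\infty$, it also gives an arc from $i$ to $j$ with $(\delta,w)=(-m(p),-\tau_p^+)$.
Every node has a loop with $(\delta,w)=(1,0)$, which expresses monotonicity.
The total shift and weight of a path $\rho$ are $\delta_\rho$ and $w_\rho$.

\begin{prop}[see, e.g., \cite{butkovic}]\label{pr:gallai}
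A finite system of inequalities $v_i\ge v_j+w$ has a real solution if and only if its precedence graph, which has an arc from $j$ to $i$ of weight $w$ for each inequality, has no circuit of positive weight.
\end{prop}

\subsection{Stages and cycle times}

The strongly connected components of $\static$ are called \textit{stages}.
We number them $1,\ldots,q$ so that arcs between different stages lead to the higher number.
A place that joins two different stages is a \textit{buffer}.
Its window has no upper bound.
The set of buffers is $\buffers$.
The set of \textit{cycle times} of stage $a$ is
\[
\Lambda_a=\{\lambda\in\R\mid w_\rho\le\lambda\delta_\rho\text{ for all circuits $\rho$ in stage }a\}.
\]
It suffices to consider elementary circuits.
Thus a non-empty $\Lambda_a$ is a closed interval with endpoints $0\le\lambda_a^-\le\lambda_a^+\le\infty$.
We have $\lambda_a^-=w_\rho/\delta_\rho$ for an elementary circuit of positive shift.
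If $\lambda_a^+$ is finite, it equals $w_\rho/\delta_\rho$ for an elementary circuit of negative shift.
All the intervals can be computed in strongly polynomial time $O(n^4)$~\cite{ncp}.

The next lemma is essentially a restatement of the two-circuit criterion of~\cite{hoefting} used in~\cite{weak}.

\begin{lem}\label{le:wc}
A P-TEG is weakly consistent if and only if $\Lambda_a\ne\emptyset$ for every stage $a$.
\end{lem}
\begin{pf}
Let $\lambda_a\in\Lambda_a$ for all $a$.
Proposition~\ref{pr:gallai}, applied to the weights $w-\lambda_a\delta$, gives a trajectory $x_i(k)=x_i(0)+\lambda_ak$ that satisfies the constraints inside stage $a$.
For fixed $K$, delaying each stage $a$ by $a$ times a large constant satisfies the constraints of the buffers.

Now let $\Lambda_a=\emptyset$.
It suffices to find a circuit of zero shift and positive weight, as this excludes long trajectories.
If no elementary circuit is of this kind, the stage has circuits $\rho,\rho'$ with $\delta_\rho>0>\delta_{\rho'}$ and $|\delta_{\rho'}|w_\rho+\delta_\rho w_{\rho'}>0$.
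Take $\delta_\rho|\delta_{\rho'}|$ copies of a circuit that meets both, and cancel their shift with copies of $\rho$ or $\rho'$.
Adding $|\delta_{\rho'}|$ copies of $\rho$ and $\delta_\rho$ copies of $\rho'$ sufficiently often makes the weight positive.
\qed
\end{pf}

We call a weakly consistent P-TEG \textit{non-Zeno} if $\lambda_a^+>0$ for every stage.
This only excludes stages that cannot run at any finite rate.

\section{Storage requirements}\label{se:3}

In this section, we define the quantities to be computed and illustrate them on small P-TEGs.

\begin{defn}[Sufficient capacities]
A vector $c\in\No^\places$ is sufficient for $K$ if some consistent trajectory of length $K$ satisfies, for every place $p$ from $t_j$ to $t_i$,
\begin{equation}\label{eq:cap}
x_i(k)\le x_j(k+c_p),\qquad 0\le k\le K-c_p .
\end{equation}
\end{defn}

Condition~\eqref{eq:cap} gives $p$ room for $c_p$ tokens beyond its initial marking.
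It amounts to adding a reverse place with $c_p$ tokens and window $[0,\infty]$, as is done for the depot in~\cite{weak}.
It is void if $c_p>K$.
Sufficiency is preserved when $c$ increases or $K$ decreases.

\begin{defn}[Storage requirements]
For a weakly consistent P-TEG, $S(K)$ is the least $s\in\No$ such that $s\one$ is sufficient for $K$, and $S_\tot(K)$ is the least value of $\sum_pc_p$ over all $c$ sufficient for $K$.
\end{defn}

\subsection{Some simple examples}\label{su:examples}

In the following examples, each transition has a self-loop place with one token, whose window bounds its cycle time.
All other places are empty and have window $[0,\infty]$.

Let $t_1$ feed $t_2$, with fixed cycle times $\lambda_1,\lambda_2>0$.
It is best to start $t_2$ as early as possible.
Then~\eqref{eq:cap} holds for the buffer exactly when
\[
c_p\ge\left(1-\frac{\min(\lambda_1,\lambda_2)}{\max(\lambda_1,\lambda_2)}\right)K,
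\]
which is the familiar peak inventory of a lot that is produced and consumed at constant rates.

Comparing stages in pairs in this way does not settle the general case.
Put $2h+1$ transitions in series, $h\ge2$, with cycle times $h,h-1,h,\ldots,h-1,h$, and add a buffer from the first to the last.
Each fast transition must start at least $K$ time units after its predecessor.
So the last transition starts at least $hK$ time units after the first, which has finished by then.
The added buffer needs capacity $K$, although the ratio of the two cycle times tends to $1$ as $h$ grows.

Finally, let $t_1$ feed $t_2$ with $\lambda_1=\lambda_2=0$.
Capacity $0$ suffices.
If the window of the buffer is changed to $[1,\infty]$, capacity $K+1$ is needed.
Without the non-Zeno assumption, the cycle times and the layout therefore do not determine the growth of $S(K)$.

\section{Computation of the storage requirements}\label{se:4}

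Throughout this section, the P-TEG is weakly consistent and non-Zeno.
We first replace each stage by a single transition, and then eliminate all firings of that transition except the first and the last.

\subsection{The reduced P-TEG}

Let $\varepsilon=\min(1,\lambda_1^+,\ldots,\lambda_q^+)>0$, and put
\[
l_a=\max(\lambda_a^-,\varepsilon),\quad u_a=\lambda_a^+,\quad
\varphi_a(s)=\begin{cases}l_as&\text{if }s\ge0,\\ u_as&\text{if }s<0.\end{cases}
\]
The function $\varphi_a$ takes the value $-\infty$ when $s<0$ and $u_a=\infty$.
It is non-decreasing and superadditive, i.e., $\varphi_a(s)+\varphi_a(s')\le\varphi_a(s+s')$.

\begin{defn}[Reduced P-TEG]
The reduced P-TEG has one transition for each stage $a$, with a self-loop place holding one token and having window $[l_a,u_a]$.
Each buffer becomes an empty place with window $[0,\infty]$ between the corresponding transitions.
\end{defn}

In the reduced P-TEG, only the buffers are given capacities.
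Thus $c$ is sufficient for $K$ there if and only if there are functions $f_a:\{0,\ldots,K\}\to\R$ with increments in $[l_a,u_a]$ such that, for each buffer $p$ from stage $a$ to stage $b$,
\begin{equation}\label{eq:red}
f_a(k)\le f_b(k),\qquad f_b(k)\le f_a(k+c_p),
\end{equation}
each inequality being required whenever its arguments are in range.
The condition on the increments is equivalent to $f_a(k')-f_a(k)\ge\varphi_a(k'-k)$ for all $k,k'$.

\begin{lem}\label{le:reduction}
There is $\Delta_0\in\N$ such that, for all $K\in\N$ and $c\in\No^\places$:
\begin{enumerate}
\item[(i)] if $c$ is sufficient for $K$ in the reduced P-TEG, then $c+\Delta_0\one$ is sufficient for $K$ in the original one;
\item[(ii)] if $c$ is sufficient for $K>\Delta_0$ in the original P-TEG, then $c+\Delta_0\one$ is sufficient for $K-\Delta_0$ in the reduced one.
\end{enumerate}
\end{lem}
\begin{pf}
Fix a node $r_a$ in each stage $a$, and let $\bar\lambda$ be the largest finite number among the $l_a$ and $u_a$.
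Any two nodes of a stage are joined by a \textit{short} path, meaning one with fewer than $n$ arcs.
Its shift lies in $[-n,n]$ and its weight is at least $-nW$.
We show that each claim holds for all large enough $\Delta_0$.

(i) Let $f$ satisfy~\eqref{eq:red}, and extend each $f_a$ to $\Z$ with increments $l_a$.
For $i$ in stage $a$ and $k\in\Z$, let
\[
z_i(k)=\sup\{f_a(k-\delta_\rho)+w_\rho\mid\rho\text{ a path from $r_a$ to }i\}.
\]
We claim that
\begin{equation}\label{eq:sandwich}
f_a(k-n)-nW\le z_i(k)\le f_a(k+n)+nW .
\end{equation}
A short path gives the lower bound.
For the upper bound, close $\rho$ with a short path $\rho'$ from $i$ to $r_a$.
Every real number in $[l_a,u_a]$ belongs to $\Lambda_a$, so
\[
w_\rho+w_{\rho'}\le\varphi_a(\delta_\rho+\delta_{\rho'})\le f_a(k+\delta_{\rho'})-f_a(k-\delta_\rho),
\]
which proves~\eqref{eq:sandwich}.
By its definition, $z$ satisfies the inequality of every arc inside a stage.

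Put $D=(2q+1)n$ and $C=(2n+1)W+D\bar\lambda$.
For $i$ in stage $a$, let $x_i(k)=z_i(k+2na)+aC$.
Consider a buffer $p$ from $t_j$ in stage $a$ to $t_i$ in stage $b>a$.
On $\{0,\ldots,K+D\}$ we have $f_a\le f_b+D\bar\lambda$.
Moreover, $2na+n\le2nb-n$.
Hence, for $0\le k\le K$,
\begin{align*}
x_j(k)+\tau_p^-&\le f_a(k+2na+n)+(n+1)W+aC\\
&\le f_b(k+2nb-n)-nW+bC\le x_i(k).
\end{align*}
As $x_i$ is non-decreasing, $x$ is consistent.

Now let $p$ be any place, from $t_j$ in stage $a$ to $t_i$ in stage $b\ge a$.
Let $\Delta_0\ge D+(2nW+qC)/\varepsilon$ and $0\le k\le K-c_p-\Delta_0$.
Then
\begin{align*}
x_i(k)&\le f_b(k+D)+nW+qC\\
&\le f_a(k+D+c_p)+nW+qC\\
&\le f_a(k+c_p+\Delta_0)-nW\le x_j(k+c_p+\Delta_0).
\end{align*}
The second step uses~\eqref{eq:red} if $a<b$ and monotonicity if $a=b$.
The third uses $l_a\ge\varepsilon$.

(ii) Let $x$ be consistent and satisfy~\eqref{eq:cap}.
A short path followed by loops shows that, for $i,j$ in the same stage,
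\begin{equation}\label{eq:short}
x_i(k+n)\ge x_j(k)-nW,\qquad n\le k\le K-n .
\end{equation}
Put $J=\{2n,\ldots,K-2n\}$ and $y_a=x_{r_a}$.
Define $\psi_a$ like $\varphi_a$, with $\lambda_a^-$ in place of $l_a$.
We claim that, for $k,k'\in J$ and $C_1=3n\bar\lambda+2nW$,
\begin{equation}\label{eq:growth}
y_a(k')\ge y_a(k)+\psi_a(k'-k)-C_1 .
\end{equation}
For $0\le k'-k\le2n$, this follows from monotonicity.
For $k'<k$ and $\lambda_a^+=\infty$, it is void.
Otherwise, take an elementary circuit attaining $\lambda_a^-$ if $k'>k$, and $\lambda_a^+$ if $k'<k$.
Let $j$ be one of its nodes, and start from $x_j(k+n)$.
If $k'>k$, traverse the circuit as often as possible without ending above index $k'-n$.
If $k'<k$, traverse it until a traversal first ends at an index at most $k'-n$.
In both cases, all indices met lie in $\{0,\ldots,K\}$, and the last lies between $k'-2n$ and $k'-n$.
By monotonicity,
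\[
x_j(k'-n)\ge x_j(k+n)+\psi_a(k'-k)-3n\bar\lambda .
\]
Two applications of~\eqref{eq:short} give~\eqref{eq:growth}.

On $J$, define $g_a(k)=\max_{k'\in J}\{y_a(k')+\psi_a(k-k')\}$.
By superadditivity, its increments lie in $[\lambda_a^-,\lambda_a^+]$.
By~\eqref{eq:growth}, $y_a\le g_a\le y_a+C_1$.
Put $E=2n+1$ and $C_2=C_1+2nW$.
For a buffer $p$ from stage $a$ to stage $b$, combining~\eqref{eq:dyn} or~\eqref{eq:cap} with two instances of~\eqref{eq:short} gives
\begin{equation}\label{eq:approx}
\begin{aligned}
g_a(k)&\le g_b(k+E)+C_2,\\
g_b(k)&\le g_a(k+c_p+E)+C_2,
\end{aligned}
\end{equation}
whenever the arguments lie in $J$.

Next, let $\hat g_a(k)=\max_{k'\in J,\,k'\le k}\{g_a(k')+\varepsilon(k-k')\}$.
Applying~\eqref{eq:approx} to each term of the maximum shows that $\hat g$ also satisfies~\eqref{eq:approx}.
If $\lambda_a^-\ge\varepsilon$, then $\hat g_a=g_a$.
Otherwise, the identity $\hat g_a(k+1)=\max(\hat g_a(k)+\varepsilon,g_a(k+1))$ shows that the increments lie in $[\varepsilon,u_a]$.
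In both cases they lie in $[l_a,u_a]$.

Finally, let $\Delta_0\ge4n+qE+qC_2/\varepsilon$, and set
\[
f_a(k)=\hat g_a(2n+k+aE)+aC_2,\qquad 0\le k\le K-\Delta_0 .
\]
The first line of~\eqref{eq:approx} gives $f_a\le f_b$.
Since $b+1-a\le q$, the second gives
\[
f_b(k)\le f_a(k+c_p+qE)+qC_2\le f_a(k+c_p+\Delta_0)
\]
whenever the last argument is at most $K-\Delta_0$.
\qed
\end{pf}

\subsection{A max-plus test independent of the batch size}

Let $\gamma\in\R_{\ge0}^\buffers$ be a vector of capacities, measured as fractions of $K$.
For each buffer $p$ from stage $a$ to stage $b$, draw an arc from $a$ to $b$ of length $0$ and an arc from $b$ to $a$ of length $\gamma_p$.
Let $d_{ab}\in[0,\infty]$ be the length of a shortest path from $a$ to $b$, with $d_{aa}=0$.

\begin{defn}[Capacity region]
The capacity region $\region$ is the set of $\gamma\in\R_{\ge0}^\buffers$ for which there exist $\alpha,\omega\in\R^q$ such that
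\begin{equation}\label{eq:test}
\left\{
\begin{aligned}
\omega_b-\alpha_a&\ge\varphi_e(1-d_{ae}-d_{eb}),\\
\alpha_e-\alpha_a&\ge\varphi_e(-d_{ae}),\\
\omega_b-\omega_e&\ge\varphi_e(-d_{eb}),\\
\alpha_e-\omega_e&\ge\varphi_e(-1)
\end{aligned}
\right.
\end{equation}
for all stages $a,e,b$, not necessarily distinct, with $d_{ae}\le1$ and $d_{eb}\le1$.
\end{defn}

The unknowns $\alpha_a$ and $\omega_a$ represent the times of the first and last firing of stage $a$, divided by $K$.
In the max-plus algebra, \eqref{eq:test} reads $M(\gamma)\otimes v\preceq v$, where $v=[\alpha^\intercal\ \omega^\intercal]^\intercal$ and $M(\gamma)$ has size $2q\times2q$.
Computing the distances and the matrix, and searching for a positive circuit, takes $O(|\buffers|+q^3)$ operations.

The region has the following monotonicity property.
\begin{itemize}
\item[(M)] If $\gamma\in\region$, and each $p$ satisfies $\gamma'_p\ge\gamma_p$ or $\gamma_p'>1$, then $\gamma'\in\region$.
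\end{itemize}
Indeed, a path of length at most $1$ under $\gamma'$ is no longer under $\gamma$.
So each inequality of~\eqref{eq:test} for $\gamma'$ follows from the corresponding one for $\gamma$.

To explain why~\eqref{eq:test} captures all constraints, we introduce a compressed description of circuits.

\begin{defn}[Tour]
A tour is a cyclic sequence of stops $(e_j,s_j,s_j')$, where $e_j$ is a stage and the levels $s_j,s'_j\in[0,1]$ satisfy $s_{j+1}=s_j'+d_{e_je_{j+1}}$.
Its gain is $\sum_j\varphi_{e_j}(s_j'-s_j)$.
\end{defn}

The move from stop $j$ to stop $j+1$ is called \textit{leg} $j$.
A stop is \textit{idle} if $s_j=s_j'$.
A tour is \textit{normal} if it has no idle stop and every leg satisfies $e_j\ne e_{j+1}$ and at least one of $s_j'=0$ and $s_{j+1}=1$.
One may picture a vehicle with $1-s$ units of fuel in its tank, which burns $d_{ab}$ units between $a$ and $b$, buys fuel at price $u_e$ and sells it at price $l_e$.

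\begin{lem}\label{le:tours}
Every tour of positive gain can be turned into a normal tour of positive gain by deleting stops and changing levels.
Moreover, $\gamma\notin\region$ if and only if a tour of positive gain exists.
\end{lem}
\begin{pf}
Among the tours of positive gain that can be obtained in this way, take one with the fewest stops.
It has at least two, since a tour with one stop has gain $0$.
An idle stop could be deleted: by the triangle inequality, the next arrival level would not increase, so the gain would not decrease.
Two consecutive stops at the same stage could be merged by superadditivity.
Hence neither occurs.

Now add $\eta\in[-s_j',1-s_{j+1}]$ to both $s'_j$ and $s_{j+1}$.
The result is a tour, and its gain is affine in $\eta$ until stop $j$ or $j+1$ becomes idle.
Move $\eta$ from $0$ in a direction in which the gain does not decrease.
By minimality, no stop becomes idle, so we reach $s_j'=0$ or $s_{j+1}=1$.
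The other legs are unaffected.
Treating all legs in turn gives a normal tour.

Suppose that~\eqref{eq:test} has a solution, and consider a normal tour.
Put $v_j=\alpha_{e_j}$ if $s_j'=0$, and $v_j=\omega_{e_{j+1}}$ otherwise.
Write $(a,e,b)=(e_{j-1},e_j,e_{j+1})$.
The pair $(v_{j-1},s_j)$ is $(\alpha_a,d_{ae})$ or $(\omega_e,1)$.
The pair $(v_j,s_j')$ is $(\alpha_e,0)$ or $(\omega_b,1-d_{eb})$.
In each of the four cases, one line of~\eqref{eq:test} states that $v_j-v_{j-1}\ge\varphi_{e_j}(s_j'-s_j)$.
Summing over $j$ shows that the gain is at most $0$.

Conversely, identify $\alpha_a$ and $\omega_a$ with levels $0$ and $1$ of stage $a$.
Each right-hand side in~\eqref{eq:test} is the gain of a sequence of at most three stops that joins the two corresponding points and is idle except at $e$.
If~\eqref{eq:test} has no solution, Proposition~\ref{pr:gallai} gives a positive circuit.
Concatenating the sequences along it gives a tour of positive gain.
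\qed
\end{pf}

\begin{lem}\label{le:exact}
Let $K\in\N$ and $c\in\No^\buffers$.
Then $c$ is sufficient for $K$ in the reduced P-TEG if and only if $c/K\in\region$.
\end{lem}
\begin{pf}
Let $\gamma=c/K$.
If $f$ satisfies~\eqref{eq:red}, then $f_b(k+Kd_{ab})\ge f_a(k)$ whenever $0\le k\le K-Kd_{ab}$.
Put $\alpha_a=f_a(0)/K$ and $\omega_a=f_a(K)/K$.
For $d_{ae},d_{eb}\le1$, we obtain $f_e(Kd_{ae})\ge K\alpha_a$ and $f_e(K-Kd_{eb})\le K\omega_b$.
Together with $f_e(k')-f_e(k)\ge\varphi_e(k'-k)$, these give~\eqref{eq:test}.

If no such $f$ exists, Proposition~\ref{pr:gallai} gives a positive circuit on the nodes $(a,k)$.
Its arcs between stages have weight $0$.
A portion that stays in stage $a$ and leads from $k$ to $k'$ has weight at most $\varphi_a(k'-k)$; in particular, the circuit visits several stages.
Turn each maximal such portion into a stop $(a,k/K,k'/K)$.
Then $s_{j+1}\ge s_j'+d_{e_je_{j+1}}$.
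Lowering each $s_{j+1}$ to this bound gives a tour of positive gain, and Lemma~\ref{le:tours} applies.
\qed
\end{pf}

The reduced P-TEG is weakly consistent by Lemma~\ref{le:wc}.
By Lemma~\ref{le:exact} and (M), $\region$ therefore contains every vector whose entries all exceed $1$.
Below, $c_\buffers$ denotes the restriction of $c$ to the buffers.

\begin{thm}\label{th:main}
For every non-Zeno weakly consistent P-TEG there is $\Delta\in\N$ such that, for all $K\in\N$ and $c\in\No^\places$:
\begin{enumerate}
\item[(i)] if $c_\buffers/K\in\region$, then $c+\Delta\one$ is sufficient for $K$;
\item[(ii)] if $c$ is sufficient for $K$, then $(c_\buffers+\Delta\one)/K\in\region$.
\end{enumerate}
\end{thm}
\begin{pf}
Take $\Delta=2\Delta_0$.
Claim (i) follows from Lemmas~\ref{le:reduction} and~\ref{le:exact}.
For (ii), put $\gamma'=(c_\buffers+\Delta\one)/K$.
If $K\le\Delta_0$, all entries of $\gamma'$ exceed $1$.
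Otherwise, the same lemmas show that $\gamma=(c_\buffers+\Delta_0\one)/(K-\Delta_0)$ belongs to $\region$.
Each $\gamma'_p$ arises from $\gamma_p$ by adding $\Delta_0$ to the numerator and the denominator.
So $\gamma_p'\ge\gamma_p$ if $\gamma_p\le1$, and $\gamma_p'>1$ otherwise.
Property (M) concludes the proof.
\qed
\end{pf}

The proofs give an explicit $\Delta$, bounded by a polynomial in $n$, $W$ and $1/\varepsilon$.

\subsection{Growth of the storage requirements}

Define
\[
\sigma=\inf\{s\ge0\mid s\one\in\region\},\qquad
\sigma_\tot=\inf_{\gamma\in\region}\sum_{p\in\buffers}\gamma_p .
\]
A P-TEG is \textit{connected} if $\static$ is connected as an undirected graph.

\begin{thm}\label{th:law}
For every non-Zeno weakly consistent P-TEG,
\[
S(K)=\sigma K+O(1),\qquad S_\tot(K)=\sigma_\tot K+O(1).
\]
Both slopes are rational, and $\sigma\in[0,1]$ can be computed in polynomial time.
If the P-TEG is connected, both slopes are zero when it is boundedly consistent, and both are positive otherwise.
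\end{thm}
\begin{pf}
The lower bounds on $S$ and $S_\tot$ follow from Theorem~\ref{th:main}(ii).
For the upper bounds, take $\gamma\in\region$ within $1/K$ of the relevant infimum, round $K\gamma$ up, give capacity $0$ to the other places, and apply (M) and Theorem~\ref{th:main}(i).

Each finite $d_{ab}$ is a minimum of linear functions of $\gamma$, and each $\varphi_e$ has two pieces.
By Fourier--Motzkin elimination, $\region$ is a finite union of sets defined by strict and non-strict rational linear inequalities.
Thus both infima are rational.

For $\gamma=s\one$, each finite distance is $s$ times an integer smaller than $q$.
The points $1/j$, $1\le j\le2q$, divide $(0,1)$ into $2q$ open intervals.
On each of them, \eqref{eq:test} is a fixed system of linear inequalities in $(\alpha,\omega,s)$, whose right-hand sides do not increase with $s$.
One linear program per interval therefore finds its admissible values of $s$.
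Since all $s>1$ are admissible and (M) holds, this determines $\sigma$ in polynomial time.

For the last claim, we show that BC holds if and only if the intervals $[l_a,u_a]$ have a common real point.
If $\lambda$ is such a point, all circuits of $\static$ satisfy $w_\rho\le\lambda\delta_\rho$.
Proposition~\ref{pr:gallai} then gives a consistent trajectory $x(k)=x(0)+\lambda k\one$.
Conversely, by~\eqref{eq:growth}, every infinite consistent trajectory satisfies $y_b(k)-y_a(k)\ge(\lambda_b^--\lambda_a^+)k-\mathrm{const}$ whenever $\lambda_a^+<\infty$.
So BC implies $\lambda_b^-\le\lambda_a^+$, and hence $l_b\le u_a$, for all $a,b$.

If a common point $\lambda$ exists, then $f_a(k)=\lambda k$ and Lemma~\ref{le:exact} show that $0\in\region$.
Otherwise, $u_a<l_b$ for some $a,b$.
By connectedness, $d_{ab}+d_{ba}$ tends to $0$ with $\gamma$.
For small $\gamma$, system~\eqref{eq:test} requires
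\[
l_b(1-d_{ab}-d_{ba})\le\omega_a-\alpha_a\le u_a,
\]
which is impossible.
Thus $\region$ avoids a neighborhood of $0$.
\qed
\end{pf}

\subsection{Stages in series}

A P-TEG is \textit{serial} if it is connected and every buffer leads from some stage $j$ to stage $j+1$.
The buffers from $j$ to $j+1$ form \textit{link} $j$, and $\gamma_j$ denotes the least of their relative capacities.
Then $d_{ab}=0$ for $a\le b$, and $d_{ab}=\gamma_b+\cdots+\gamma_{a-1}$ for $a>b$.
For a stage $b$ and a link $j$, define
\[
\pi_{bj}=\begin{cases}
\min(l_b,u_{j+1},\ldots,u_b)&\text{if }j<b,\\
\min(l_b,u_b,\ldots,u_j)&\text{if }j\ge b.
\end{cases}
\]

\begin{thm}\label{th:serial}
For a serial non-Zeno weakly consistent P-TEG, a vector $\gamma\in\R_{\ge0}^\buffers$ belongs to $\region$ if and only if
\begin{equation}\label{eq:serial}
\sum_{j=\min(a,b)}^{\max(a,b)-1}\pi_{bj}\,\gamma_j\ \ge\ l_b-u_a
\end{equation}
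for all stages $a,b$ with $u_a<l_b$.
In particular, $\region$ is a convex polyhedron, and $\sigma_\tot$ is the value of a linear program with $q-1$ non-negative variables and at most $q(q-1)/2$ constraints.
\end{thm}
\begin{pf}
Take a strictly monotone sequence of stages $b=e_0,e_1,\ldots,e_h=a$.
Let $D_i$ be the sum of the $\gamma_j$ between $e_i$ and $e_{i+1}$, and suppose that all $D_i\le1$.
We call the following tour a \textit{round trip}.
If $a<b$, its stops are $(b,0,1-D_0)$, then $(e_i,1,1-D_i)$ for $i=1,\ldots,h-1$, then $(a,1,0)$.
If $a>b$, they are $(a,1,0)$, then $(e_i,D_i,0)$ for $i=h-1,\ldots,1$, then $(b,D_0,1)$.
In both cases, with $\infty\cdot0=0$, the gain is
\begin{equation}\label{eq:trip}
l_b-u_a-l_bD_0-\sum_{i=1}^{h-1}u_{e_i}D_i .
\end{equation}

Suppose first that~\eqref{eq:serial} fails, and choose a failing pair with $|a-b|$ minimal.
Walk from $b$ towards $a$.
Let $e_1,\ldots,e_{h-1}$ be the intermediate stages whose $u$-value is smaller than $l_b$ and than all $u$-values met before.
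The left-hand side of~\eqref{eq:serial} is then $l_bD_0+\sum_{i\ge1}u_{e_i}D_i$.
So~\eqref{eq:trip} is positive, and $D_0<1$.
If $D_i\ge1$ for some $i\ge1$, the pair $(e_i,b)$ would also fail, contradicting minimality.
The round trip therefore exists, and $\gamma\notin\region$ by Lemma~\ref{le:tours}.

Conversely, let $\gamma\notin\region$.
Choose a tour of positive gain with the least \textit{span} $\sum_j|e_{j+1}-e_j|$.
Deleting stops does not increase the span, so we may take the tour to be normal.
Subdivide its legs with idle stops until each leg crosses a single link.
This changes neither the gain nor the span.
Draw the subdivided tour in the strip $\R\times[0,1]$: a stop is the vertical segment from $(e_j,s_j)$ to $(e_j,s_j')$, and a leg is the segment from $(e_j,s_j')$ to $(e_{j+1},s_{j+1})$.

We claim that the drawing is a simple closed polygon.
If two different stops shared a point, we could cut the tour there into two tours of smaller span.
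Their gains would add up to the original gain, so one of them would be positive, a contradiction.
A rightward leg has $d=0$, so by normality it lies on a boundary line of the strip.
Leftward legs across the same link are parallel.
Hence two legs can meet only if they share an endpoint.
As different stops are disjoint, this endpoint is an inserted idle stop, where the tour keeps its direction.
This proves the claim.

The interior of the polygon lies in the strip and always on the same side of the tour.
It is on the left of a rightward leg at level $0$, and on the right of a rightward leg at level $1$.
So all rightward legs lie on the same boundary line.
Each link is therefore crossed at most once in each direction.
The tour thus consists of one rightward sweep along that line and one leftward sweep.

Suppose that the line is level $0$.
No leftward leg of the normal tour starts at level $0$: the first one does not because its stop is not idle, and the others do not because the polygon is simple.
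By normality, all these legs end at level $1$.
Likewise, if the line is level $1$, no leftward leg ends at level $1$, so all of them start at level $0$.
In both cases, the normal tour is a round trip.
For each link $j$ between $e_i$ and $e_{i+1}$, the factor $l_b$ or $u_{e_i}$ that multiplies $D_i$ in~\eqref{eq:trip} is at least $\pi_{bj}$.
Since the gain is positive, $u_a<l_b$ and~\eqref{eq:serial} fails.

Each $\gamma_j$ is a minimum of coordinates of $\gamma$ and has a positive coefficient, so~\eqref{eq:serial} defines a convex polyhedron.
To minimize the total capacity, all buffers of a link can be given the same value.
\qed
\end{pf}

For example, three stages with cycle times in $[1,1]$, $[1,2]$ and $[10,10]$ give the inequalities
\[
10\gamma_2\ge8,\qquad 2\gamma_1+10\gamma_2\ge9 .
\]
The middle stage cannot slow down to the pace of the last one.
As a result, a slot in the first buffer is worth at most a fifth of a slot in the second.

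\subsection{Limits of efficient computation}

We now show that the restriction to serial layouts in Theorem~\ref{th:serial} and the additive constant in Theorem~\ref{th:main} both reflect computational obstacles.

\begin{thm}\label{th:hard}
For non-Zeno weakly consistent P-TEGs:
\begin{enumerate}
\item[(i)] computing $\sigma_\tot$ is NP-hard, even if every window is $[1,1]$, $[2,2]$ or $[0,\infty]$;
\item[(ii)] given the P-TEG, $K$ and $c$, with all numbers in binary, deciding whether $c$ is sufficient for $K$ is coNP-hard.
\end{enumerate}
\end{thm}
\begin{pf}
(i) Given an undirected graph with vertex set $V$ and three terminals, it is NP-hard to compute the least number $\kappa$ of edges whose removal separates the terminals pairwise~\cite{dahlhaus}.
We build a P-TEG of the kind used in Subsection~\ref{su:examples}, which coincides with its reduced P-TEG.
Each vertex and each edge becomes a transition with cycle time $2$.
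A buffer leads from each vertex to each incident edge.
Let $L=2|V|$.
Join the first terminal to the second, and the second to the third, by chains of $2L$ buffers whose inner transitions have cycle times $1,2,1,\ldots,2,1$.
We claim that $\sigma_\tot=2L+\kappa$.

Let $\gamma\in\region$, and let $(\alpha,\omega)$ solve~\eqref{eq:test}.
Then $\omega_a-\alpha_a$ equals the cycle time of $a$, and neither $\alpha$ nor $\omega$ decreases along a buffer.
So $\alpha$ increases by at least $1$ from a slow transition to the fast one that it feeds.
Its values at any two terminals thus differ by at least $L$.
Each of the $4L$ chain buffers has $\gamma_p\ge1/2$, since otherwise the first line of~\eqref{eq:test}, with $a=b$ fast and $e$ slow, gives $1\ge2(1-\gamma_p)>1$.
If the buffer from a vertex $v$ to an edge $e$ has $\gamma_p\le1$, the second line gives $\alpha_e-2\le\alpha_v\le\alpha_e$.
So the start times of the endpoints of an edge differ by at most $2$, unless one of its buffers has $\gamma_p>1$.
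Since $2(|V|-1)<L$, the edges with such a buffer separate the terminals.
Therefore $\sum_p\gamma_p\ge2L+\kappa$.

Conversely, take a partition $V_1,V_2,V_3$ with the $i$th terminal in $V_i$ and with $\kappa$ crossing edges.
Let $K$ be even.
Start the vertices in $V_i$ at time $(i-1)LK$, and each edge together with its later endpoint.
In the chains, start each fast transition $K$ time units after its predecessor and together with its successor.
Capacity $K/2$ suffices for the chain buffers.
One buffer of each crossing edge receives capacity $K+1$, and the remaining buffers receive capacity $0$.
Applying Lemma~\ref{le:exact} and letting $K\to\infty$ gives $\sigma_\tot\le2L+\kappa$.

(ii) We reduce from the NP-complete subset sum problem, with items $b_1,\ldots,b_N\in\N$ and target $K\in\N$.
Take transitions $v_0,\ldots,v_N$ and $z_1,\ldots,z_N$.
For each $i$, add three empty places:
from $v_{i-1}$ to $v_i$ with window $[0,\infty]$;
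from $z_i$ to $v_i$ with window $[2b_i,\infty]$;
and from $z_i$ to $v_{i-1}$ with window $[0,\infty]$ and capacity $b_i$.
Add an empty place from $v_0$ to $v_N$ with window $[0,K-1]$, and a self-loop at $v_0$ with one token and window $[0,1]$.
All other capacities are $K+1$.
The $v_i$ form one stage with cycle times $[0,1]$, and each $z_i$ is a stage with cycle times $[0,\infty)$.
So the P-TEG is weakly consistent and non-Zeno.

Consider the precedence graph of all constraints on $x(0),\ldots,x(K)$.
Subtract from the weight of each arc its change of index; this preserves the weights of circuits.
A passage from $v_{i-1}$ through $z_i$ to $v_i$ now has weight at most $b_i$ and raises the index by at least $b_i$, with equality for the direct passage.
The arc from $v_N$ to $v_0$ has weight $1-K$.
Outside these passages, no arc has positive weight.
Only the self-loop at $v_0$ lowers the index, and every circuit visits $v_0$.
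Between two consecutive visits, a circuit makes the passages of some set $I$ of items, each once, so $\sum_{i\in I}b_i\le K$.
If $I\ne\emptyset$, it must return through $v_N$, and this portion has weight at most $\sum_{i\in I}b_i+1-K$.
Hence a positive circuit requires a subset with sum $K$.
Conversely, such a subset gives a circuit of weight $1$: start at $x_{v_0}(0)$, make its passages, return to $x_{v_0}(K)$, and descend along the self-loop.
By Proposition~\ref{pr:gallai}, the capacities are sufficient exactly when no subset has sum $K$.
\qed
\end{pf}

\section{The electroplating line revisited}\label{se:5}

We apply the results to the line of~\cite[Section~5]{weak}, using the transition names and parameters given there.
With an unlimited depot, this P-TEG is weakly consistent and has two stages in series.
The first consists of the input transition $t_{0in}$ and has cycle times $[92,\infty)$.
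The second contains the hoist and the three tanks.
Its only elementary circuit of negative shift is
\[
(t_{1in},t_{2out},t_{2in},t_{3out},t_{3in},t_{1out},t_{1in}),
\]
with shift $-1$ and weight $1-35+1-30+2-30=-91$.
So $l_1=92$ and $u_2=91$.
The depot is the only buffer, and~\eqref{eq:serial} reduces to $92\gamma_1\ge1$.
By Theorem~\ref{th:main}, the least sufficient capacity of the depot is
\[
K/92+O(1).
\]

The lower bound can be checked by hand.
Let the depot have capacity $c<K$.
The input rate and~\eqref{eq:cap} give
\[
x_{0out}(K)\ge x_{0out}(1)+92(K-c-1).
\]
The first transport gives $x_{1in}(K)\ge x_{0out}(K)+2$, and the circuit above gives $x_{1in}(1)\ge x_{1in}(K)-91(K-1)$.
The path $(t_{1in},t_{2out},t_{2in},t_{3out},t_4,t_{0out})$ gives $x_{0out}(1)\ge x_{1in}(1)-27$.
Adding the four inequalities yields $K\le92c+26$.
For $c=1$, this bound is $K\le118$, to be compared with the 118 parts reported in~\cite{weak}.
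In the long run, each additional slot in the depot allows 92 more parts per batch.

\section{Final remarks}

For a connected non-Zeno P-TEG, the gap between weak and bounded consistency is a matter of storage: under BC a fixed amount serves every order, whereas under WC alone a fixed fraction of the order must be stored.
We have characterized the sufficient capacities up to an additive constant, computed this fraction for a common capacity, and solved the asymptotic allocation problem for stages in series.
Two questions remain open:
\begin{enumerate}
\item can $\sigma_\tot$ be computed in polynomial time when the stages form a tree?
\item what is the growth rate when all buffers share one store, so that only the largest total number of tokens counts?
\end{enumerate}

\end{document}
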